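# Sharp worst-case penalty rates for the zero norm based analysis model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for the $\ell_0+\ell_2$ analysis model usually separate the image from its transform coefficients, couple the two by a penalty with parameter $\rho$, and apply hard thresholding. We determine how large $\rho$ must be in the worst case. Consider denoising images with $N$ pixels and values in $[0,1]$, in dimension $d\ge2$, using the undecimated Haar frame or any tensor product B-spline tight frame, with fixed and sufficiently small weights. For $\rho$ between a constant and $e^{cN}$, three quantities have worst-case order exactly $N(\log\rho)^{-1/d}$: the augmented Lagrangian duality gap, the objective error of the best fixed point of the alternating direction method, and the number of nonzero coefficients of a global minimizer that are at most $1/\rho$ in modulus. A penalty exponential in $N$ is necessary in the worst case, and sufficient, for global minimizers to be fixed points. For the image gradient, in contrast, the gap is $O(N\rho^{-1/2})$ and a polynomial penalty suffices. The lower bounds come from a local linear system that computes an exponentially small number and tolerates a surface-order number of violated equations.

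Keywords: $\ell_0$ optimization, wavelet tight frames, augmented Lagrangian method, duality gap, image restoration

## 1. Introduction

Sparsity of gradients or of wavelet frame coefficients is a standard prior in image smoothing and reconstruction. Counting the nonzero coefficients, instead of summing their moduli, avoids the loss of contrast caused by convex penalties [1–4]. Song *et al* [5] added a quadratic term to the count and studied the model

$$\min_u\ E(u)=f(u)+\lambda\|Wu\|_0+\frac\beta2\|Wu\|^2, \tag{1}$$

where $f$ is the data fidelity. They took $W$ to be the gradient for smoothing and the Haar tight frame for computed tomography (CT).

Since $W$ is redundant, the count in (1) is not separable. The usual remedy is to introduce $y=Wu$, enforce this constraint by a penalty with parameter $\rho$, and update $y$ by hard thresholding. Half-quadratic splitting [1], penalty decomposition [2] and the augmented Lagrangian methods of [3, 5, 6] all work in this way. The convergence theorems in [5, 6] give local minimizers under boundedness and related assumptions, as does the dual method of [7]. However, every critical point of (1) is a local minimizer [8], and every choice of a zero pattern produces one. These theorems therefore leave a basic question open: *how large must $\rho$ be before the split problem represents the original one?*

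When $W=I$, a penalty of the size of the Lipschitz constant of $\nabla f$ makes every global minimizer a fixed point. The nonzero entries of global minimizers are bounded away from zero [9], and for least squares the count can be replaced by a continuous penalty without changing the minimum [10]. Lower bounds on nonzero entries are also known for the gradient [11]. For general $W$, the penalty required in [6] depends on the pseudo-inverses of all row submatrices of $W$. In mixed integer programming, the augmented Lagrangian duality gap is known to vanish as $\rho\to\infty$, and a norm penalty whose weight has polynomially many bits is exact [12, 13]. We know of no earlier rate for wavelet frames that is uniform in the image size, and of no earlier lower bound.

This paper answers the question, in the worst case, for a class of frames that includes all tensor product B-spline framelets. The contributions are the following.

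- For denoising bounded images with fixed small weights, and for $\rho_0\le\rho\le e^{cN}$, the worst-case duality gap per pixel has exact order $(\log\rho)^{-1/d}$. So have the error per pixel of the best fixed point and the proportion of very small nonzero coefficients of a global minimizer.
- On the worst-case images, a hard thresholding method that becomes feasible with penalties below $e^{cN}$ cannot approach a global minimizer, whatever its initialization and multipliers. Separable surrogates bounded by the count also miss the minimum unless their slope is exponentially large.
- The upper bound on the gap holds for every smooth convex fidelity, and the lower bound extends to every injective forward operator when $\beta>0$. For the gradient the gap per pixel is $O(\rho^{-1/2})$. The two operators used in [5] are thus exponentially different.

It is well known that a chain of equations $\xi_{j+1}=\xi_j/2$ produces exponentially small numbers; see [14] for related examples and for gadget reductions between linear systems. But the zero norm charges only $\lambda$ for breaking such a chain, so chains alone suggest the rate $1/\log\rho$. The true rate is slower. We construct a system in a cube of side $L$ that computes a number smaller than $\exp(-cL^d)$ and survives $cL^{d-1}$ violated equations, and we realize it in the frame coefficients of an image. Protecting a computation by polynomial codes is a familiar idea in fault tolerance [15], and our proof of robustness uses the classical counting of sign changes [16]. The upper bounds combine block decomposition, as in [17], with a determinant estimate of the kind used in [18].

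Section 2 states the main result and its consequences. Section 3 proves the upper bounds, section 4 constructs the worst-case images, and section 5 concludes.

## 2. Setting and main result

Images are real functions on the periodic grid $\Omega=(\mathbb Z/n\mathbb Z)^d$, where $d\ge2$ and $N=n^d$. The norm $\|\cdot\|$ is Euclidean, and $[K]=\{1,\dots,K\}$.

**Definition 2.1.** A *filter bank* is a finite list of nonzero, finitely supported arrays on $\mathbb Z^d$. Fix $D$ such that each support fits in a cube of side $D$. For $n\ge2D$, the associated operator $W\in\mathbb R^{m\times N}$ has one row for each translate of each filter. The bank is *algebraic* if its entries are real algebraic numbers.

**Definition 2.2.** An algebraic filter bank is *admissible* if $W^\top W=I$ for all $n\ge 2D$ and, for some $r\ge1$, there is a basis $h_0,\dots,h_r$ of $\mathbb R^{r+1}$ such that:

- $h_0$ has positive entries, and each of $h_1,\dots,h_r$ has sum zero;
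- every product $h_{i_1}\otimes\cdots\otimes h_{i_d}$ with $(i_1,\dots,i_d)\ne0$ is one of the filters.

The undecimated B-spline framelets of Ron and Shen [19] are admissible for every order $r$ and every fixed number of levels. There $h_j$ is the coefficient vector of $2^{-r}\binom rj^{1/2}(1+z)^{r-j}(1-z)^j$. The case $r=1$ is the Haar frame.

Throughout, $\lambda>0$, $\beta\ge0$, and $f$ is convex with a $\kappa$-Lipschitz gradient. We put $F(u)=f(u)+\frac\beta2\|Wu\|^2$, assume that $F$ attains its minimum, and write $E^*=\inf E$. The positive constants $c,C,\rho_0$ may change from line to line. They depend only on $d$, the filters, $\lambda$, $\beta$ and $\kappa$, and never on $n$, $\rho$ or the data.

### 2.1. The augmented Lagrangian method

As in [5], the augmented Lagrangian of (1) is

$$\mathcal L_\rho(u,y,z)=f(u)+\frac\beta2\|y\|^2+\lambda\|y\|_0+\langle Wu-y,z\rangle+\frac\rho2\|Wu-y\|^2. \tag{2}$$

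We call $u$ a *$\rho$-fixed point* if there is a multiplier $z$ such that, with $y=Wu$, the image $u$ minimizes $\mathcal L_\rho(\cdot,y,z)$ and $y$ minimizes $\mathcal L_\rho(u,\cdot,z)$. These are the fixed points of the alternating direction method of multipliers.

Minimization in $y$ is hard thresholding at the level $\tau_\rho=\sqrt{2\lambda/(\rho+\beta)}$. Writing $z=\beta Wu+\zeta$, we see that $u$ is a $\rho$-fixed point if and only if some $\zeta$ satisfies

$$\nabla F(u)+W^\top\zeta=0,\qquad \|\zeta\|_\infty\le\frac{2\lambda}{\tau_\rho},\qquad \zeta_i=0\ \text{ and }\ |(Wu)_i|\ge\tau_\rho\ \text{ whenever }(Wu)_i\neq0. \tag{3}$$

Let $\nu_\delta(u)$ be the number of indices $i$ with $0<|(Wu)_i|\le\delta$. We study the quantities

$$\begin{aligned}
\operatorname{gap}(\rho)&=E^*-\sup_z\inf_{u,y}\mathcal L_\rho(u,y,z),\\
\operatorname{err}(\rho)&=\inf\{E(u)-E^*:\ u\text{ is a }\rho\text{-fixed point}\},\\
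\operatorname{small}(\rho)&=\max\{\nu_{1/\rho}(u):\ E(u)=E^*\}.
\end{aligned}$$

The first measures the error that remains when the subproblems are solved globally and the multiplier is optimal. The second measures the error that remains under the best initialization. Both will be compared with

$$\mathcal R=N(\log\rho)^{-1/d}.$$

### 2.2. The sharp rate

**Theorem 2.3.** *Let $W$ be admissible and $f(u)=\frac12\|u-u_0\|^2$. There is $\lambda_0>0$, depending only on the filters, such that the following holds whenever $\lambda(1+\beta)\le\lambda_0$. For $\rho_0\le\rho\le e^{cN}$, each of*

$$\sup_{u_0\in[0,1]^\Omega}\operatorname{gap}(\rho),\qquad \sup_{u_0\in[0,1]^\Omega}\operatorname{err}(\rho),\qquad \sup_{u_0\in[0,1]^\Omega}\operatorname{small}(\rho)$$

*lies between $c\mathcal R$ and $C\mathcal R$. A single image attains all three lower bounds. For $\rho\ge e^{CN}$ and every $u_0\in[0,1]^\Omega$, every global minimizer is a $\rho$-fixed point.*

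Thus, for large images, a worst-case accuracy of $\varepsilon$ per pixel requires $\rho=\exp(\Theta(\varepsilon^{-d}))$. The condition on $\lambda$ only ensures that the range $[0,1]$ offers enough contrast.

### 2.3. Applications to algorithms and surrogate penalties

**Corollary 2.4.** *In the setting of theorem 2.3, let $\rho_0\le\rho\le e^{cN}$. There is $u_0\in[0,1]^\Omega$ with the following two properties.*

(a) *Suppose that $Wu^k-y^k\to0$ and that each $y^k$ is an output of hard thresholding at a level at least $\tau_\rho$. Then every accumulation point $u$ of $\{u^k\}$ satisfies $E(u)\ge E^*+c\mathcal R$.*

(b) *If $0\le\phi(t)\le\min\{1,\sqrt\rho\,|t|\}$ for all $t$, then $\inf_u\{F(u)+\lambda\sum_i\phi((Wu)_i)\}\le E^*-c\mathcal R$.*

Part (a) applies to algorithm 1 of [5], run with at least one inner step per outer step, if the sum of its penalty and proximal parameters stays below $\rho$. Part (b) applies to the capped $\ell_1$, SCAD and minimax concave penalties, normalized to saturate at one.

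## 3. Convergence analysis

This section proves the upper bounds. We write $B^\dagger$ for the pseudo-inverse of $B$.

**Lemma 3.1.** *Let $W$ be algebraic. Every submatrix $B$ of $W$ with at most $q$ columns satisfies $\|B^\dagger\|\le e^{Cq}$.*

**Proof.** Let $s\le q$ be the rank of $B$, and let $B_0$ be a nonsingular $s\times s$ submatrix. Fix an integer $M$ that turns all filter entries into algebraic integers of one number field. Then $\det(MB_0)$ is a nonzero algebraic integer, so the product of its images under the embeddings of the field has modulus at least one.

Each row has boundedly many nonzero entries, so Hadamard's inequality bounds each image by $C^s$. Hence $|\det B_0|\ge e^{-Cs}$. Since $\|B_0\|\le\|W\|\le C$, the smallest singular value of $B_0$ is at least $e^{-Cs}$. The $s$th singular value of $B$ is no smaller. □

**Theorem 3.2.** *Let $W$ be algebraic and $\rho_0\le\rho\le e^N$. Then $\operatorname{gap}(\rho)\le C\mathcal R$, and every global minimizer $u^*$ satisfies $\nu_{1/\rho}(u^*)\le C\mathcal R$.*

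**Proof.** Let $\bar u$ minimize $F$, and put

$$\bar z=\beta W\bar u,\qquad G(u,y)=f(u)+\frac\beta2\|y\|^2+\langle Wu-y,\bar z\rangle .$$

The function $G$ is convex, its gradient is $\max(\kappa,\beta)$-Lipschitz and vanishes at $(\bar u,W\bar u)$, and $G(u,Wu)=F(u)$. In particular $E^*\le\min G+\lambda m$. Every pair with $\mathcal L_\rho(u,y,\bar z)\le E^*$ therefore has $G(u,y)-\min G\le\lambda m$ and satisfies

$$\|\nabla G(u,y)\|\le C\sqrt N,\qquad \|Wu-y\|\le C\sqrt{N/\rho}. \tag{4}$$

Fix such a pair and an integer $1\le\ell\le n$. Cut $\Omega$ into boxes with side lengths in $[\ell,2\ell)$. At most $CN/\ell$ rows meet more than one box. In each box, project $u$ onto the common kernel of the rows $i$ that are supported in that box and have $y_i=0$. By lemma 3.1, the resulting image $u'$ satisfies

$$\|Wu'\|_0\le\|y\|_0+CN/\ell,\qquad \|u'-u\|\le\Theta\|Wu-y\|,\qquad \Theta=e^{C\ell^d}.$$

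Comparing $G(u',Wu')$ with $G(u,y)$ by means of (4) gives

$$E^*\le E(u')\le\mathcal L_\rho(u,y,\bar z)+CN\big(\ell^{-1}+\Theta\rho^{-1/2}+\Theta^2\rho^{-1}\big).$$

Take $\ell=\lfloor c(\log\rho)^{1/d}\rfloor$ with $c$ so small that $\Theta\le\rho^{1/4}$. Then

$$\inf_{u,y}\mathcal L_\rho(u,y,\bar z)\ge E^*-C\mathcal R, \tag{5}$$

which proves the first claim.

For the second, obtain $y$ from $Wu^*$ by setting the entries of modulus at most $1/\rho$ to zero. Then $\|Wu^*-y\|\le\sqrt m/\rho$. Since $(u^*,Wu^*)$ satisfies (4),

$$\mathcal L_\rho(u^*,y,\bar z)\le E^*-\lambda\nu_{1/\rho}(u^*)+CN/\rho .$$

Combine this with (5). □

Theorem 3.2 covers deblurring and sparse-view CT, where $f(u)=\frac12\|Au-u_0\|^2$ and $\kappa=\|A\|^2$. The next theorem shows that good fixed points exist for penalties independent of the image size.

**Theorem 3.3.** *Let $W$ be algebraic with $W^\top W=I$, and let $f(u)=\frac12\|u-u_0\|^2$ with $u_0\in[0,1]^\Omega$. Then $\operatorname{err}(\rho)\le C\mathcal R$ for $\rho_0\le\rho\le e^N$. For $\rho\ge e^{CN}$, every global minimizer is a $\rho$-fixed point.*

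**Proof.** Let $1\le\ell\le n$, and choose points of $\mathbb Z/n\mathbb Z$ with consecutive gaps in $[\ell,2\ell)$. Let $\Gamma$ consist of the pixels that have a coordinate within distance $D$ of a chosen point. The complement of $\Gamma$ is a union of boxes $Q$ with $|Q|\le(2\ell)^d$, and no row meets two of them.

Let $I$ be the set of rows that meet $\Gamma$, and let $u$ minimize $E$ on $\ker W_I$. The supports of these rows cover at most $CN/\ell$ pixels. Setting a global minimizer to zero on those pixels gives an element of $\ker W_I$ and raises $E$ by at most $C$ per pixel. Thus

$$E(u)\le E^*+CN/\ell. \tag{6}$$

Let $Z\supseteq I$ be the zero set of $Wu$. Then $u$ minimizes $F$ on $\ker W_Z$, so $(1+\beta)u$ is the orthogonal projection of $u_0$ onto this space. Since $W^\top W=I$, all elements of $\ker W_Z$ vanish on $\Gamma$. Consequently

$$\ker W_Z=\bigoplus_Q\ker W_{Z,Q},$$

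where $W_{Z,Q}$ is the submatrix with rows in $Z$ and columns in $Q$. Let $\Theta=e^{C\ell^d}$ be the bound of lemma 3.1 for submatrices with columns in one box.

A row $i\notin Z$ is supported in a single box $Q$. Projecting $u|_Q$ onto $\ker W_{Z\cup\{i\},Q}$ lowers the count by at least one, and raises $F$ by at most $\frac{1+\beta}2\Theta^2|(Wu)_i|^2$. By minimality, $|(Wu)_i|\ge c/\Theta$.

It remains to find a multiplier. Put $e=-\nabla F(u)=u_0-(1+\beta)u$. The restriction $e|_Q$ is orthogonal to $\ker W_{Z,Q}$ and has norm at most $|Q|^{1/2}$. Hence $e|_Q=W_{Z,Q}^\top\zeta^Q$ for a vector $\zeta^Q$ of norm at most $\Theta|Q|^{1/2}$, supported on the rows of $Z$ that meet $Q$. These supports are disjoint.

Put $\zeta'=\sum_Q\zeta^Q$ and $e'=e-W^\top\zeta'$. The vector $e'$ is supported on $\Gamma$, where $e=u_0$. Thus $\zeta=\zeta'+We'$ is supported in $Z$, and

$$W^\top\zeta=e,\qquad\|\zeta\|_\infty\le e^{C\ell^d}.$$

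So (3) holds as soon as $\rho\ge e^{C\ell^d}$. Taking $\ell=\lfloor c(\log\rho)^{1/d}\rfloor$ in (6) proves the first claim. The same argument with $\Gamma=\emptyset$ and $Q=\Omega$ proves the second. □

For the gradient, the random quantization familiar from metric labeling [20] gives a much better rate.

**Theorem 3.4.** *Let $W$ be the forward difference gradient. Then $\operatorname{gap}(\rho)\le CN\rho^{-1/2}$ for $\rho\ge\rho_0$. For $\rho\ge CN^3$, every global minimizer is a $\rho$-fixed point.*

**Proof.** Take a pair with $\mathcal L_\rho(u,y,\bar z)\le E^*$, and put $\varrho=\|Wu-y\|$ and $t=\rho^{-1/4}$. Let $u'=t\lfloor u/t+\xi\rfloor$, with a single $\xi$ uniform in $[0,1)$. Then $\mathbb Eu'=u$, $\|u'-u\|_\infty\le t$, and $(Wu')_i\ne0$ with probability at most $|(Wu)_i|/t$. Hence

$$\mathbb EF(u')\le F(u)+CNt^2,\qquad \mathbb E\|Wu'\|_0\le\|y\|_0+\sqrt m\,\varrho/t .$$

By (4), $F(u)\le G(u,y)+C\sqrt N\varrho+C\varrho^2$. Therefore

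$$E^*-\mathcal L_\rho(u,y,\bar z)\le CNt^2+C\sqrt N\varrho/t-(\rho/2-C)\varrho^2\le CN\rho^{-1/2}.$$

For any set $Z$ of edges, the Poincaré inequality on each connected component gives $\|W_Z^\dagger\|\le N$. A global minimizer $u^*$ with zero set $Z$ has $\nabla F(u^*)\perp\ker W_Z$ and $\|\nabla F(u^*)\|\le C\sqrt N$. It thus has a multiplier $\zeta$ supported in $Z$ with $\|\zeta\|\le CN^{3/2}$. The projection argument in the preceding proof shows that its nonzero coefficients have modulus at least $c/N$. Now apply (3). □

## 4. Worst-case images

In sections 4.1 and 4.2, constants depend only on $d$ and the filters.

### 4.1. A fault-tolerant linear system

A *grid system* on $[K]^d$ is a system of homogeneous linear equations with integer coefficients, in which every unknown and every equation is assigned to a site. An equation may involve only unknowns at its own site and at adjacent sites. The system has *complexity* at most $q$ if each site has at most $q$ unknowns and $q$ equations, with coefficients of modulus at most $q$.

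The *faults* of an assignment of real values are the equations that it violates. Let $\Phi=\{x\in[K]^d:x_1=1\}$.

For an integer $L\ge9$, put

$$K=3L,\qquad T_1=2^L,\qquad T_{j+1}=\binom{T_j}{L}.$$

We have $2^L\ge6L^2+1$ and, inductively, $T_{j+1}\ge(T_j/L)^L\ge T_j^{L/2}$. Hence

$$T_d\ge2^{L^d/2^{d-1}}. \tag{7}$$

**Proposition 4.1.** *For each $d\ge1$ there is a constant $C_d$ with the following property. For every $L\ge9$ there is a grid system $S_d$ on $[K]^d$ of complexity at most $C_d$, with distinguished unknowns $a_x,b_x$ for $x\in\Phi$, such that:*

(a) *some solution has all entries bounded by $C_d$ and has $(a_x,b_x)=(1,1/T_d)$ on $\Phi$;*

(b) *for every assignment with $v$ faults there is $\alpha\in\mathbb R$ such that $(a_x,b_x)=(\alpha,\alpha/T_d)$ at all but $C_dv$ sites of $\Phi$.*

The proof uses two lemmas.

**Lemma 4.2.** *If a function on $[K]^d$ takes different values at the ends of only $v$ edges, then it is constant on $\Phi$ outside at most $2v$ sites.*

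**Proof.** Choose $x,x'\in\Phi$ and $t\in[K]$ independently and uniformly. Walk from $x$ along the first axis to depth $t$, change the other coordinates one at a time to those of $x'$, and walk back to $x'$. Each edge is used with probability at most $2K^{1-d}$. So the values at $x$ and $x'$ differ with probability at most $2v/|\Phi|$. Fix the best $x'$. □

For a finite real sequence $e$, let $\operatorname{alt}(e)$ be the largest $q$ for which there are indices $j_1<\dots<j_q$ with the numbers $(-1)^ie_{j_i}$ all nonnegative or all nonpositive. Write $(\Delta e)_j=e_{j+1}-e_j$.

**Lemma 4.3.** *The number $\operatorname{alt}(e)$ is at least the number of zeros of $e$, and it equals one if $e$ has a constant strict sign. Changing one entry lowers it by at most two. Moreover, $\operatorname{alt}(\Delta e)\ge\operatorname{alt}(e)-1$.*

**Proof.** The first two statements are immediate. For the third, delete the changed index and its successor, if there is one, from the subsequence. For the last, the differences $e_{j_{i+1}}-e_{j_i}$ alternate weakly in sign. Each is a sum of entries of $\Delta e$ with indices in $[j_i,j_{i+1})$, and one of these entries has the same weak sign. □

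**Proof of proposition 4.1.** We first realize multiplication by an integer $M=\sum_{t=1}^KM_t2^{t-1}$, with $M_t\in\{0,1\}$, on a line of $K$ sites. Use the *chain*

$$\xi_{t+1}=\xi_t,\quad \eta_t=2\eta_{t+1}+M_t\xi_t\quad(t<K),\qquad \eta_K=M_K\xi_K .$$

It has a unique solution for each $\xi_1$, and this solution satisfies $\eta_1=M\xi_1$ and $|\eta_t|\le|\eta_1|$. For $S_1$, take the chain for $a=2^Lb$. Both assertions hold because $|\Phi|=1$.

Let $d\ge2$ and $T=T_{d-1}$. Write the sites as $(t,\omega,j)\in[K]\times[K]^{d-2}\times[K]$. The system $S_d$ has four parts.

1. Every site carries unknowns $a_x,b_x$, which are equated with those of all its neighbours.
2. Each slice with fixed $j$ carries a copy of $S_{d-1}$. Its distinguished unknowns at $(1,\omega,j)$ are called $p_{\omega,j}$ and $q_{\omega,j}$.
3. For each $x=(1,\omega,j)$, two chains along the line $(\cdot,\omega,j)$ and one further equation enforce
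$$p_{\omega,j}-jq_{\omega,j}=a_x-\binom jLb_x. \tag{8}$$
This is possible because $j$ and $\binom jL$ are less than $2^K$.
4. For each $\omega$ there is a *difference table*, with unknowns $p^t_{\omega,j}$ at $(t+1,\omega,j)$ for $0\le t\le L$ and $1\le j\le K-t$. Here $p^0=p$, and the equations are
$$p^{t+1}_{\omega,j}=p^t_{\omega,j+1}-p^t_{\omega,j},\qquad p^L_{\omega,j}=0 .$$

The complexity is bounded independently of $L$.

To prove (a), consider the polynomial $\psi(j)=\sum_{i<L}\binom ji\big/\binom{T-1}i$, which has degree $L-1$. Summing the identity

$$\Big(1-\frac jT\Big)\frac{\binom ji}{\binom{T-1}i}=\frac{\binom ji}{\binom Ti}-\frac{\binom j{i+1}}{\binom T{i+1}}$$

over $0\le i<L$ gives $(1-j/T)\psi(j)=1-\binom jL/T_d$. We therefore obtain a solution by taking $(a,b)=(1,1/T_d)$, multiplying the solution of $S_{d-1}$ in slice $j$ by $\psi(j)$, and setting $p^t_{\omega,j}=\Delta^t\psi(j)$. Its entries are bounded, because

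$$0\le\Delta^t\psi(j)=\sum_{t\le i<L}\frac{\binom j{i-t}}{\binom{T-1}i}\le\sum_{i\ge0}\Big(\frac{KL}{T-1}\Big)^i\le2,$$

and the outputs of the chains are $j\psi(j)/T\le1$ and $\binom jL/T_d\le1$.

To prove (b), take an assignment with $v$ faults. By lemma 4.2, there are $\alpha,\alpha'$ with $(a_x,b_x)=(\alpha,\alpha')$ at all but $2v$ sites of $\Phi$. Call $(\omega,j)$ *defective* if this equality fails at $(1,\omega,j)$, if $q_{\omega,j}\ne p_{\omega,j}/T$, or if (8) fails. By induction, at most $(C_{d-1}+3)v$ pairs are defective.

Let $v_\omega$ be the number of defective pairs $(\omega,j)$ plus twice the number of faults in the table of $\omega$. Then $\sum_\omega v_\omega\le(C_{d-1}+5)v$. If $v_\omega\ge L$ for all $\omega$, then $|\Phi|\le3(C_{d-1}+5)v$ and (b) is trivial.

Otherwise fix $\omega$ with $v_\omega<L$. At every nondefective $j$ we have $p_{\omega,j}=\chi(j)$, where

$$\chi(j)=\frac{\alpha-\alpha'\binom jL}{1-j/T}=(\text{a polynomial of degree}<L)+\frac{\alpha-\alpha'T_d}{1-j/T}.$$

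Consider the sequences $e^t_j=\Delta^t\chi(j)-p^t_{\omega,j}$. The sequence $e^0$ vanishes at all nondefective $j$. The sequence $e^{t+1}$ differs from $\Delta e^t$ only at faults of the table, and $e^L$ differs from $\Delta^L\chi$ only at faults of the table. By lemma 4.3,

$$\operatorname{alt}(\Delta^L\chi)\ge K-L-v_\omega>1 .$$

On the other hand, for $1\le j\le K-L$,

$$\Delta^L\chi(j)=\frac{(\alpha-\alpha'T_d)\,T\,L!}{(T-j)(T-j-1)\cdots(T-j-L)},$$

and the denominator is positive. Hence $\alpha'=\alpha/T_d$, which proves (b). □

### 4.2. Realization by frame coefficients

**Proposition 4.4.** *Let $W$ be admissible. For all integers $L\ge C$ and $n\ge CL$ there are an image $w$ with values in $[0,C]$ and an integer $P\ge cN/L$ with the following properties. With $\delta=\exp(-cL^d)$, we have $\nu_\delta(w)\ge P$, and every image $u$ satisfies*

$$\|Wu\|_0+2\|u-w\|^2\ge\|Ww\|_0+\frac P2-\min\{P,\nu_\delta(u)\}. \tag{9}$$

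We first describe three components of the image. Assume $D\ge r+1$, and divide the grid into cubes of side $D$, called *cells*.

*Wires.* The translates of the tensor products in definition 2.2 are called *basic rows*. At each position they span all arrays of sum zero on a patch of $(r+1)^d$ pixels. A *wire* is a face-connected union of cells. If all basic rows with patches in a wire vanish on $u$, then $u$ is constant on that wire.

*Junctions.* A *junction* is a $2\times2\times1\times\dots\times1$ block of cells at which four wires end. Suppose that $u$ has the constant values $\xi_1,\dots,\xi_4$ on these cells, in cyclic order, starting from the cell with the smallest coordinates. Place a patch in the junction so that, in each of the first two directions, only its first layer lies on the side of $\xi_1$.

Choose $i\ge1$ such that $h_i$ has a nonzero first entry. Let $\theta\in(0,1)$ be the first entry of $h_0$ divided by the sum of its entries. Use $h_0$ in all directions after the second. The row $h_i\otimes h_i$ then vanishes exactly when

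$$\xi_1+\xi_3=\xi_2+\xi_4. \tag{10}$$

The rows $h_0\otimes h_i$ and $h_i\otimes h_0$ are, in some order, nonzero multiples of

$$\theta(\xi_1-\xi_4)+(1-\theta)(\xi_2-\xi_3)\quad\text{and}\quad\theta(\xi_1-\xi_2)+(1-\theta)(\xi_4-\xi_3).$$

They both vanish exactly when

$$\xi_2=\xi_4,\qquad\theta(\xi_1-\xi_2)=(1-\theta)(\xi_3-\xi_2). \tag{11}$$

A junction used with (10) is an *adder*, and one used with (11) is a *twist*.

Two twists make a planar crossing. Place them side by side, joined by a middle wire $H$. Connect both to a wire $Y$ above and a wire $Y'$ below, and attach $X$ on the left and $X'$ on the right. The cyclic orders are $(X,Y,H,Y')$ and $(X',Y',H,Y)$. By (11), $Y'=Y$ and $X'=X$, and $H$ is determined by $X$ and $Y$.

*Bars.* Consider an infinite straight row of cells parallel to the last axis. Its *bar rows* are the translates of filters of sum zero that are supported in it. A *transition of height* $\eta$ is a function on it that is constant near each end, the two constants differing by $\eta$.

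Let $k_0$ be the least number of nonzero bar rows of a transition of nonzero height. Then $1\le k_0<\infty$. Fix a transition $\pi$ from $0$ to $1$ that attains $k_0$.

**Lemma 4.5.** *For each set $V$ of $k_0$ bar rows there is $\gamma_V$ with the following property. If the nonzero bar rows of a transition of height $\eta\neq0$ are those in $V$, their values have modulus at most $\gamma_V|\eta|$.*

**Proof.** Normalize the height to one. If two such transitions had different values on some row of $V$, an affine combination of them would have height one and fewer than $k_0$ nonzero bar rows. So the vector of values is unique. □

**Proof of proposition 4.4.** Put $\epsilon=1/T_d$. The construction must make every frame coefficient either zero or large, apart from a few of order $\epsilon$. Steps 2 and 3 introduce free parameters for this purpose.

*Step 1. Normal form.* By adding boundedly many unknowns and equations per site, we may assume that every equation of $S_d$ has one of two forms:

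- a *copy* $\xi=\xi'$ between adjacent sites;
- a *sum* $\xi=\xi'+\xi''$ within a site, with repeated unknowns allowed.

To do so, copy the unknowns of an old equation to its site, provide a zero by $\xi=\xi+\xi$, and accumulate the positive and negative terms one at a time. Proposition 4.1 remains true with a larger constant.

Next add an unknown $o_x$ at every site, join these unknowns by copies along all edges, and replace each sum at $x$ by $\xi+o_x=\xi'+\xi''$. Call the new system $S'$. It has a bounded solution with $(o_x,a_x,b_x)=(0,1,\epsilon)$ on $\Phi$.

Subtracting $o_x$ from the unknowns at $x$ turns an assignment of $S'$ with $v$ faults into one of $S_d$ with at most $Cv$ faults. By proposition 4.1 and lemma 4.2, there are then $o,\alpha\in\mathbb R$ such that

$$(o_x,a_x,b_x)=(o,\ o+\alpha,\ o+\epsilon\alpha) \tag{12}$$

at all but $Cv$ sites of $\Phi$.

*Step 2. Masked sums and crossings.* Replace each equation $X_1+X_2=X_3+X_4$ of $S'$ by six adder equations in nine new unknowns:

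$$X_i+s_i=Y_i+t\ \ (1\le i\le4),\qquad s_1+s_2=s_3+s_4,\qquad Y_1+Y_2=Y_3+Y_4. \tag{13}$$

They imply the old equation. Conversely, a solution of the old equation extends uniquely for each choice of the *private parameters* $t,s_1,s_2,s_3$.

A *masked crossing* carries a wire $X$ across a wire $Y$ in the plane as follows. An adder $X+s=U+t$ splits $X$ into three strands $U,s,t$. Each strand passes $Y$ through a crossing made of two twists. A second adder $X'+s=U+t$ then recombines them. The relations force $X'=X$, preserve $Y$, and determine all values from $X$, $Y$ and the private parameters $s,t$.

*Step 3. Tiles.* For each site, form the graph whose vertices are its unknowns and its adders, with each adder joined to its four unknowns. For each copy, join the unknown to a *port* on the appropriate face of a cube, matching the ports of adjacent cubes. At a site $x\in\Phi$, also allow a port at the centre of the outer face, joined to $o_x$ or to $b_x$.

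Draw the graph in the cube with axis-parallel polygonal arcs, attached to each adder in the order required by (10). For $d\ge3$ no crossings are needed. For $d=2$, replace each crossing of arcs by a masked crossing.

Only finitely many graphs occur, whatever $L$ is. After a common dilation, the drawings therefore become cubes of cells of one fixed size, called *tiles*, in which the arcs are wires and the adders and twists are junctions. We take the dilation so large that every block of $2^d$ cells meets at most one wire, or only two wires touching at a port, or only the wires of one junction. Assemble the $K^d$ tiles.

Every solution of $S'$, together with any choice of private parameters, gives a value to each wire. These values agree across ports and satisfy all junction relations. A *mask* is the image obtained from the zero solution by setting one private parameter to one and the others to zero; it is zero off the wires. A mask is supported in one tile and vanishes at the ports and at the unknowns of $S'$. Up to translation there are finitely many masks. They have the following property.

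(M) *At each junction, the solution space of its relations is spanned by $(1,1,1,1)$ and the values of masks.*

Indeed, an adder has a three-dimensional solution space. At the first four adders of (13), and at both adders of a masked crossing, the masks make the two values $s,t$ (or $s_i,t$) arbitrary while the value of $X$ (or $X_i$) is zero. The constant vector supplies the third dimension. At the last two adders of (13), the masks make three of the values arbitrary. A twist has a two-dimensional solution space, and some mask of its crossing is nonzero on the strand and zero on $Y$.

*Step 4. Bars.* Let $R$ be a constant integer, fixed in step 6. Group the sites of $\Phi$ into runs of $2R$ consecutive sites along the last axis, ignoring the leftover sites. For $L\ge R$ there are

$$P_0=\lfloor K/(2R)\rfloor K^{d-2}\ge cL^{d-1}$$

runs. Alongside each run, a few cells outside the tiles, place a straight row of cells, called its *bar*. Join the bar by a short straight wire, a *tap*, to the outer port of each of the $2R$ tiles. The bar extends from the first tap to the last. The first $R$ ports are joined to $o_x$ and the last $R$ to $b_x$.

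The tile size is taken so large that the nonconstant part of $\pi$ fits between the two middle taps with a margin of two cells. It does not depend on $R$.

The tiles and bars, with a margin of unused cells, form a *module* of side at most $CL$. Pack $\Omega$ with at least $cN/L^d$ disjoint modules, and let $P\ge cN/L$ be the total number of bars. Pixels outside all wires, taps and bars are called *free*.

*Step 5. The image.* Call the masks and the indicators of free pixels *generators*. Let $\Lambda$ be the set of rows of $W$ that have sum zero and vanish on every generator. The support of such a row contains no free pixel and lies in one module.

Masks are constant on wires, satisfy the junction relations, and vanish on taps and bars. Hence $\Lambda$ contains:

- the basic rows with patches inside a wire, across a port, or inside a tap together with the wire and bar that it joins;
- the rows that define the junction relations;
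- the bar rows supported in a bar.

Define $w_1$ on the wires by the bounded solution of $S'$, with all private parameters zero. On each bar let $w_1=\epsilon\pi$, with the transition between the two middle taps. Extend it by $0$ on the first $R$ taps, by $\epsilon$ on the last $R$, and by $0$ on free pixels. Then $\|w_1\|_\infty\le C$.

We claim that exactly $k_0P$ rows of $\Lambda$ are nonzero on $w_1$, and that their values have modulus at most $C\epsilon$. The support of a row lies in a block of $2^d$ cells. Away from junctions and transitions, $w_1$ is constant on the support of a row of $\Lambda$, so the row vanishes. At a junction, the row acts on $w_1$ and on the masks as a linear form in the four wire values, and it vanishes on $w_1$ by (M). At a transition it is a bar row, and exactly $k_0$ of these are nonzero. This proves the claim.

Next we construct a background $w_0$. Starting from zero, go through the generators one at a time. Add a multiple of the current generator so that every row that does not vanish on that generator is nonzero on the sum. There are at most $C$ such rows and each excludes at most one multiple, so an integer between $0$ and $C$ will do.

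At the end, all rows of $\Lambda$ vanish on $w_0$, and every row that is nonzero on some generator is nonzero on $w_0$. The values of $w_0$ lie in a finite set independent of $L$ and $n$. Its nonzero coefficients therefore have modulus at least $c$.

Put $w=w_1+Mw_0+M'$. Choose the constant $M$ large, and then the constant $M'$ large. We obtain $0\le w\le C$ and

$$|(Ww)_i|\ge1\quad(i\notin\Lambda),\qquad (Ww)_i=(Ww_1)_i\quad(i\in\Lambda). \tag{14}$$

In particular, $\|Ww\|_0=|\Lambda^c|+k_0P$.

*Step 6. Counting.* Let $u$ be any image. By (14), each row outside $\Lambda$ that vanishes on $u$ contributes at least one to $\|W(u-w)\|^2=\|u-w\|^2$. Thus

$$\|Wu\|_0+\|u-w\|^2\ge|\Lambda^c|+\|W_\Lambda u\|_0. \tag{15}$$

Fix a module $\mathcal M$. Let $v$ be the number of its rows in $\Lambda$ that are nonzero on $u$, and let $\nu$ be the number of these whose values have modulus at most $\delta$. We will prove that

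$$v+\|(u-w)|_{\mathcal M}\|^2\ge\big(k_0+\tfrac12\big)P_0-\min\{P_0,\nu\}. \tag{16}$$

Summing (16) over the modules and using (15) gives (9). We may assume $v<(k_0+1)P_0$.

Assign to each unknown of $S'$ the value of $u$ at a fixed pixel of its vertex. If an equation of $S'$ fails, some row of $\Lambda$ in its tile or the adjacent tiles is nonzero. So the assignment has at most $Cv$ faults, and we obtain $o$ and $\alpha$ as in (12).

Call a tapped site $x$ *regular* if (12) holds at $x$ and $u$ is constant on the bar cell where its tap ends, with the value of the tapped unknown. At most $C_*v$ tapped sites are irregular, where $C_*$ does not depend on $R$ or $L$. Now fix

$$R\ge\max\{2C_*(k_0+1)^2,\ 8(k_0+1)\}.$$

Of the $2RP_0$ tapped sites, at least $RP_0$ are then regular. Call a bar *good* if each of its two groups of $R$ sites contains a regular site. At most $C_*v/R\le P_0/(2k_0+2)$ bars are not good.

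Suppose first that $|\alpha-1|>\frac12$. At a regular site, the values of $u$ at the pixels of $a_x$ and $o_x$ differ by $\alpha$, while those of $w$ differ by one. These two pixels contribute at least $\frac18$ to $\|(u-w)|_{\mathcal M}\|^2$. The total is at least $RP_0/8\ge(k_0+1)P_0$, and (16) holds.

Suppose next that $\frac12\le\alpha\le\frac32$. In a good bar, $u$ equals $o$ on one cell and $o+\epsilon\alpha$ on another. Restrict $u$ to the stretch between these cells, including both, and extend it by constants. This gives a transition of height $\epsilon\alpha\ne0$. Filters have side at most $D$, so all its nonzero bar rows are supported in the stretch. They are therefore rows of $\Lambda$ that are nonzero on $u$.

There are at least $k_0$ of them. If there are exactly $k_0$, their values have modulus at most $C\epsilon$ by lemma 4.5, since a bar of fixed length allows only finitely many sets $V$. By (7), $C\epsilon\le\delta$ if the constant in $\delta$ is small and $L$ is large. So each good bar contributes at least $k_0+1$ to $v$, or else contributes $k_0$ to $v$ and at least one to $\nu$. Hence

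$$v\ge(k_0+1)\Big(P_0-\frac{P_0}{2k_0+2}\Big)-\min\{P_0,\nu\},$$

which gives (16). Finally, $\nu_\delta(w)\ge k_0P\ge P$ by step 5. □

### 4.3. Lower bounds

**Theorem 4.6.** *Let $W$ be admissible and $\rho_0\le\rho\le e^{cN}$. Suppose that either*

(a) *$f(u)=\frac12\|u-u_0\|^2$, or*

(b) *$\beta>0$ and $f(u)=\frac12\|Au-u_0\|^2$ with $A$ injective.*

*Then there are data $u_0$ for which $\operatorname{gap}(\rho)\ge c\mathcal R$ and*

$$E(u)-E^*+\lambda\nu_{1/\rho}(u)\ge c\mathcal R\qquad\text{for every image }u. \tag{17}$$

*In case (a), $u_0$ has values in $[0,C_0\sqrt{\lambda(1+\beta)}\,]$, where $C_0$ depends only on the filters. In that case both bounds also persist under every perturbation of $u_0$ of squared norm at most $c\mathcal R$.*

**Proof.** Put $\sigma=\sqrt{8\lambda/(1+\beta)}$ in case (a), and $\sigma=\sqrt{4\lambda/\beta}$ in case (b). Apply proposition 4.4 with $L=\lceil C(\log\rho)^{1/d}\rceil$, where $C$ is so large that $\sigma\delta\le1/\rho$. The range of $\rho$ ensures that its hypotheses hold, and $P\ge c\mathcal R$. Write $\hat u=\sigma w$. We choose the data so that

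$$F(u)\ge F(\hat u)+2\lambda\|u/\sigma-w\|^2-\lambda P/16\qquad\text{for all }u. \tag{18}$$

In case (a), take $u_0=(1+\beta)\sigma w'$ for any $w'$ with $\|w'-w\|^2\le P/128$. Up to an additive constant, $F(u)=4\lambda\|u/\sigma-w'\|^2$. Then (18) follows from

$$\|u/\sigma-w'\|^2\ge\tfrac12\|u/\sigma-w\|^2-\|w-w'\|^2 .$$

The choice $w'=w$ gives the stated range, and the freedom in $w'$ gives the perturbation statement.

In case (b), take $u_0=A\hat u+\beta A(A^\top A)^{-1}\hat u$. Then $\hat u$ minimizes $F$, and (18) follows from $\beta$-strong convexity.

Combining (18) with (9), applied to $u/\sigma$, gives

$$E(u)\ge E(\hat u)+\tfrac7{16}\lambda P-\lambda\min\{P,\nu_{1/\rho}(u)\}. \tag{19}$$

Since $E(\hat u)\ge E^*$, this proves (17). It also shows that

$$E^*\ge E(\hat u)-\tfrac9{16}\lambda P. \tag{20}$$

To bound the dual value, let $e$ agree with $W\hat u$ on $P$ nonzero entries of modulus at most $1/\rho$, and vanish elsewhere. For any multiplier $z$, average $\mathcal L_\rho(\hat u,y,z)$ over the two points $y=W\hat u-e$ and $y=W\hat u+3e$, with weights $\frac34$ and $\frac14$. The terms containing $z$ cancel, and we obtain

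$$\inf_{u,y}\mathcal L_\rho(u,y,z)\le E(\hat u)-\tfrac34\lambda P+\tfrac32(\rho+\beta)\|e\|^2\le E(\hat u)-\tfrac58\lambda P$$

for $\rho\ge\rho_0$. Together with (20), this gives $\operatorname{gap}(\rho)\ge\lambda P/16$. □

**Proof of theorem 2.3.** The upper bounds and the last assertion follow from theorems 3.2 and 3.3. For the lower bounds, set $\lambda_0=C_0^{-2}$ and take the image of theorem 4.6(a), which also gives the bound on the gap.

For $\rho\ge\rho_0$ we have $\tau_\rho>1/\rho$. By (3), every $\rho$-fixed point then has $\nu_{1/\rho}=0$, so (17) gives $\operatorname{err}(\rho)\ge c\mathcal R$. Applied to a global minimizer, (17) gives $\operatorname{small}(\rho)\ge c\mathcal R$. □

**Proof of corollary 2.4.** Use the same image. In (a), the vector $Wu$ is a limit of vectors whose nonzero entries have modulus at least $\tau_\rho$. Hence $\nu_{1/\rho}(u)=0$, and (17) applies.

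In (b), the surrogate objective at $\hat u$ is at most $E(\hat u)-\lambda P(1-\rho^{-1/2})$. Compare this with (20). □

**Remark 1.** Two observations complete the picture.

- The same two test points give $\operatorname{gap}(\rho)\ge c\mathcal R$ if the quadratic penalty in (2) is replaced by $\sqrt\rho\,\|Wu-y\|_1$. So an exact norm penalty of the kind studied in [12, 13] can require a weight with $\Omega(N)$ bits, even for the Haar frame.
- The data in theorem 4.6(a) need not be specified precisely. By the perturbation statement, they can be rounded to $O(\log\log\rho)$ bits per pixel. The very small coefficients of the minimizers are then created by the model itself.

## 5. Conclusion

For denoising bounded images with admissible wavelet frames and fixed small weights, splitting the $\ell_0+\ell_2$ analysis model costs $\Theta((\log\rho)^{-1/d})$ per pixel in the worst case, up to penalties exponential in the number of pixels. Better multipliers do not reduce the order of the duality gap, and better initialization does not reduce the order of the fixed point error. For the gradient, the gap decays polynomially.

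These results concern objective values and are compatible with the known convergence to local minimizers. The extremal images are artificial and the constants are large, so no numerical experiments are reported. The rate for typical noisy images remains open, as does a matching lower bound for sparse-view CT, where the forward operator is not injective.
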